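# A WELL-CONDITIONED LANCZOS PROCESS FORCES CONVERGENCE

Claude

*Autonomous unpublished manuscript*

**Abstract.** Suppose that a matrix has condition number at most $\kappa$ and that the cosines of the angles between corresponding left and right Lanczos vectors are at least $\delta>0$. Then, in exact arithmetic, GMRES, QMR, and the better of two consecutive BiCG iterates converge geometrically, at a rate that depends only on $\kappa$ and $\delta$. For fixed $\delta<1$ and large $\kappa$, the asymptotic number of steps per digit, in the worst case over all dimensions, has the exact order $\kappa e^{c(\delta)\kappa}$, with an explicit function $c$.

**Key words.** Lanczos method, near-breakdown, BiCG, QMR, GMRES, residual bounds

**AMS subject classification.** 65F10

## 1. Introduction

This note concerns Krylov methods for

$$Ax=b,$$

where $A\in\mathbf C^{N\times N}$ satisfies $\operatorname{cond}(A)=\|A\|\,\|A^{-1}\|\le\kappa$ and $\|b\|=1$. Norms are Euclidean, the initial guess is zero, and arithmetic is exact.

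Bounds for BiCG and QMR usually have two factors [2, 7, 9, 12, 15]. One measures the conditioning of the Lanczos process, and the other is a polynomial approximation error. For instance, let the unit Lanczos vectors satisfy

$$|w_j^*v_j|\ge\delta>0,\qquad j=1,\dots,m+1,\tag{1.1}$$

with no look-ahead. Then a result of Hochbruck and Lubich [9, Proposition 4] gives

$$\|r_m^{\rm QMR}\|\le \frac{m+1}{\delta}\,\|r_m^{\rm GMRES}\|.\tag{1.2}$$

Convergence is then deduced from further assumptions, such as the location of the pseudospectrum. A bound on $\operatorname{cond}(A)$ alone does not suffice, because GMRES can stagnate for $N-1$ steps with a unitary matrix [13].

We ask whether the two factors are independent: *can the Lanczos process stay well conditioned while GMRES stagnates?* It can do so only for a time that is bounded independently of $N$. Section 3 shows that the number of well-conditioned pairs of steps controls the GMRES residual, whatever near-breakdowns occur in between. Sections 4 and 5 determine the rate.

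For $0<\delta<1$ define

$$c(\delta)=t\sqrt{1+t^2}-\operatorname{arsinh}t,\qquad\text{where}\quad t-\arctan t=\frac\pi2\Big(\frac1\delta-1\Big).\tag{1.3}$$

Let $\rho_m$ be the supremum of $\|r_m^{\rm GMRES}\|$ over all $N$, $A$, $b$, $w_1$ with $\operatorname{cond}(A)\le\kappa$ and (1.1). We prove that there is a constant $C$, depending only on $\delta$, such that for all $\kappa\ge C$ and $m\ge1$,

$$\frac{1}{C\kappa}\,e^{-Cm/T}\le\rho_m\le C\kappa\,e^{-m/(CT)},\qquad T=\kappa\,e^{c(\delta)\kappa}.\tag{1.4}$$

The closest earlier results known to us concern the decay of inverses of band matrices [5] and the resolvents of complex Jacobi matrices [1, 3]. They apply to an orthonormal basis and, by similarity, to a basis with bounded condition number. Condition (1.1) yields only the bound $m/\delta$ for the condition number of $v_1,\dots,v_m$, which is too weak to obtain decay in this way.

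## 2. The methods

The *look-ahead Lanczos process* [6] starts from $v_1=b$ and a unit vector $w_1$. It produces unit vectors such that the columns of $V_n=[v_1,\dots,v_n]$ form a basis of $K_n=\operatorname{span}(b,\dots,A^{n-1}b)$. The columns of $W_n=[w_1,\dots,w_n]$ form a basis of the corresponding space for $A^*$ and $w_1$.

The indices are grouped into consecutive blocks $J$. The matrix $D_n=W_n^*V_n$ is block diagonal, and its completed blocks $W_J^*V_J$ are nonsingular. We consider only completed blocks. The matrices

$$E_J=V_J(W_J^*V_J)^{-1}W_J^*$$

are mutually annihilating projections. For a block of length one we choose the phase of $w_j$ so that $\delta_j=w_j^*v_j>0$. Then $E_j=v_jw_j^*/\delta_j$ has norm $1/\delta_j$. Without look-ahead, all blocks have length one.

If $n$ is the last index of a block $J$, then $S_n=V_nD_n^{-1}W_n^*$ is the sum of the projections up to $E_J$. If $J'$ is the next block, we say that $n$ *separates* $J$ and $J'$. In this case the commutator $[S_n,A]=S_nA-AS_n$ involves only these two blocks:

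$$[S_n,A]=S_nA(I-S_n)-(I-S_n)AS_n=E_JAE_{J'}-E_{J'}AE_J.\tag{2.1}$$

This follows from $AK_j\subset K_{j+1}$ and the same inclusion for $A^*$.

On the span of the computed vectors $v_j$, define the linear functional $\chi$ by

$$\chi(p(A)b)=p(0),$$

where the degree of $p$ is less than the number of these vectors. The residuals of the iterates in $K_m$ are exactly the vectors $r\in K_{m+1}$ with $\chi(r)=1$. Among them, GMRES minimizes $\|r\|$, and QMR minimizes $\|s\|$ in $r=V_{m+1}s$. If $v_{m+1}$ starts a block, then

$$r_m^{\rm BiCG}=v_{m+1}/\chi(v_{m+1}).$$

We assign this residual the norm $\infty$ when $\chi(v_{m+1})=0$, that is, when the iterate does not exist.

Since $\chi$ vanishes on $AK_n$, every separating index $n$ satisfies

$$\chi(S_nv)=\chi\big([S_n,A]A^{-1}v\big),\qquad v\in\mathbf C^N.\tag{2.2}$$

All our upper bounds come from (2.1) and (2.2).

## 3. Residual bounds

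It is observed in [9] that early large entries of $D_n^{-1}$ lose their influence as QMR converges. At the price of a factor $\kappa$, they can be removed from the comparison altogether.

**PROPOSITION 1.** *Let $\{n\}$ and $\{n+1\}$ be blocks of length one, the earlier blocks being arbitrary. Then*

$$\min\big(\|r_{n-1}^{\rm BiCG}\|,\|r_n^{\rm BiCG}\|\big)\le\frac{2\kappa}{\delta_n\delta_{n+1}}\,\|r_{n-1}^{\rm GMRES}\|.$$

*The norm of $r_n^{\rm QMR}$ is at most $\sqrt{n+1}$ times the right-hand side.*

*Proof.* For $v=r_{n-1}^{\rm GMRES}\in K_n$, the left-hand side of (2.2) equals one. By (2.1),

$$1\le\big(|\chi(v_n)|+|\chi(v_{n+1})|\big)\frac{\kappa}{\delta_n\delta_{n+1}}\|r_{n-1}^{\rm GMRES}\|,$$

which proves the first bound. The second holds because $\|V_{n+1}\|\le\sqrt{n+1}$ and the QMR coefficient vector has norm at most $1/|\chi(v_j)|$ for every $j\le n+1$. ∎

For Hermitian indefinite matrices, bounds that hold at one of any two consecutive steps appear in [8]. Other comparisons with GMRES are given in [4, 14].

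The functional $v\mapsto\chi(S_nv)$ is, up to scaling, the one used in [9, (4.2)]. We now apply many such functionals at once.

**LEMMA 2.** *Let $I_1,\dots,I_k$, $k\ge1$, be disjoint intervals in $\{1,\dots,m+1\}$, each a union of at least two blocks. Let $X_i$ be the average of the $S_n$ over all $n$ that separate two blocks of $I_i$. If $\|[X_i,A]\|\,\|A^{-1}\|\le\Gamma$ for all $i$, then*

$$\|r_m^{\rm GMRES}\|\le\Gamma\exp\big(1-k\,e^{-\pi\Gamma-1}\big).$$

*Proof.* Number the intervals from left to right. Define $z_i\in\mathbf C^N$ by $z_i^*v=\chi(X_iv)$. Then $z_i^*b=1$, so $\|z_i\|\ge1$.

By (2.1), the range of $[X_i,A]$ lies in $U_i=\operatorname{span}(v_j:j\in I_i)$. By (2.2), $\chi$ therefore does not vanish identically on $U_i$. Let $f_i$ be the shortest vector of $U_i$ with $\chi(f_i)=1$. The restriction of $\chi$ to $U_i$ has norm $1/\|f_i\|$, and (2.2) gives

$$\|z_i\|\,\|f_i\|\le\Gamma.$$

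In particular, $\|r_m^{\rm GMRES}\|\le\|f_i\|\le\Gamma$. Write $\min_i\|f_i\|=\Gamma e^{-R}$ with $R\ge0$.

Since $X_i$ is the identity on $U_j$ for $j<i$ and vanishes on $U_j$ for $j>i$, we have

$$z_i^*f_j=1\quad(j<i),\qquad z_i^*f_j=0\quad(j>i).\tag{3.1}$$

Hilbert's inequality [11] states that the matrix with zero diagonal and off-diagonal entries $1/(i-j)$ has norm at most $\pi$. Apply it coordinatewise to the vectors $\|f_i\|z_i$ and $f_j/\|f_j\|$. With (3.1), this gives

$$\sum_{d=1}^{k-1}\frac1d\sum_{j=1}^{k-d}\frac{\|f_{j+d}\|}{\|f_j\|}\le\pi\Gamma k.$$

Use $s\ge1+\log s$ in the inner sum. The logarithms telescope to at most $d$ differences, each at least $-R$. The inner sum is thus at least $k-d(1+R)$. Keeping only the terms with $d\le d_0=\lceil k/(1+R)\rceil-1$, we obtain

$$\pi\Gamma\ge\log(d_0+1)-\frac{d_0(1+R)}k\ge\log\frac k{1+R}-1.$$

Hence $1+R\ge ke^{-\pi\Gamma-1}$. ∎

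The use of Hilbert's matrix to detect a triangular pattern such as (3.1) is taken from the theory of triangular truncation [10].

**THEOREM 3.** *Suppose that $\{1,\dots,m+1\}$ contains $k\ge1$ disjoint pairs of adjacent blocks $J,J'$ with $\|E_J\|\,\|E_{J'}\|\le M$. Then, regardless of the other blocks,*

$$\|r_m^{\rm GMRES}\|\le2\kappa M\exp\big(1-k\,e^{-2\pi\kappa M-1}\big).$$

*Proof.* Take the pairs as the intervals in Lemma 2. By (2.1), we may choose $\Gamma=2\kappa M$. ∎

*Remark.* As long as $\|r_m^{\rm GMRES}\|\ge\frac12$, there can be at most $e^{2\pi\kappa M+1}(1+\log 4\kappa M)$ such pairs. This holds for every dimension, every $w_1$, and every look-ahead strategy. Without look-ahead, a plateau of this kind thus forces $\delta_j\delta_{j+1}<1/M$ at all but a bounded number of steps.

## 4. The rate of convergence

Under (1.1), longer intervals in Lemma 2 give a better exponent. We first express $c(\delta)$ through mean values $\langle\cdot\rangle$ over the unit circle $|z|=1$. With $t$ from (1.3), set

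$$\lambda=\frac2{\sqrt{1+t^2}},\qquad\omega(z)=\max(|1-z|,\lambda),\qquad\Lambda=\frac{c(\delta)}\pi.$$

Direct integration gives, with $\alpha=\pi/2-\arctan t$,

$$\langle\omega\rangle=\frac{2\lambda}\pi(t+\alpha),\qquad\langle1/\omega\rangle=\frac1\pi\big(\operatorname{arsinh}t+\alpha\sqrt{1+t^2}\big).$$

By (1.3), these identities read

$$\langle\omega\rangle=\frac\lambda\delta,\qquad\langle1/\omega\rangle+\Lambda=\frac1{\lambda\delta}.\tag{4.1}$$

We also note that

$$c(\delta)=\int_0^t\frac{2s^2\,ds}{\sqrt{1+s^2}}\ge\int_0^t\frac{2s^2\,ds}{1+s^2}=\pi\Big(\frac1\delta-1\Big).\tag{4.2}$$

One has $c(\delta)\sim\pi(1-\delta)$ as $\delta\to1$, and $c(\delta)\sim\pi^2/(4\delta^2)$ as $\delta\to0$.

**THEOREM 4.** *Let the Lanczos process without look-ahead satisfy* (1.1). *Then*

$$\|r_m^{\rm GMRES}\|\le\Gamma\exp\Big(2-\frac m{3\kappa}\,e^{-\pi\Gamma-1}\Big)\tag{4.3}$$

*holds with each of the following choices:*

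(a) $\Gamma=2\kappa(\delta^{-2}-1)+6\delta^{-2}$, *for $0<\delta\le1$;*

(b) $\Gamma=c(\delta)\kappa/\pi+C_\delta$, *for $0<\delta<1$, where $C_\delta\ge1$ depends only on $\delta$.*

*Remark.* By (1.2) and Proposition 1, the same exponential rate holds for QMR and for the smaller of two consecutive BiCG residuals.

*Proof.* Scale $A$ so that $\|A\|=1$, and put $L=\lceil\kappa\rceil+1\le3\kappa$. There are $k=\lfloor(m+1)/L\rfloor\ge m/(3\kappa)-1$ disjoint intervals of length $L$ in $\{1,\dots,m+1\}$. If $k=0$, then (4.3) is trivial. Otherwise fix one interval, renumber its indices as $1,\dots,L$, and let

$$B=\sum_{j=1}^{L-1}(E_jAE_{j+1}-E_{j+1}AE_j).$$

The commutator in Lemma 2 is $B/(L-1)$. Since $L-1\ge\kappa$, parts (a) and (b) follow, respectively, from

$$\|B\|\le2\delta^{-2}\big(2+L(1-\delta^2)\big),\tag{4.4}$$

$$\|B\|\le\Lambda L+O(1).\tag{4.5}$$

In this proof, the constants in $O(\cdot)$ depend only on $\delta$.

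Let $V,W$ contain the Lanczos vectors of the interval, and put $D=W^*V$. The matrix $W^*AV$ is tridiagonal, with entries of modulus at most one. Let $G$ be its superdiagonal part minus its subdiagonal part. Then

$$B=VD^{-1}GD^{-1}W^*,\qquad\|G\|\le2.\tag{4.6}$$

The matrix $Y=V-WD$ satisfies $Y^*Y=V^*V-2D^2+DW^*WD$ and has squared Frobenius norm $\sum_j(1-\delta_j^2)$. Hence $\|V\|^2\le2+L(1-\delta^2)$. The same bound holds for $W$, and (4.4) follows.

To prove (4.5), we may assume $\|B\|\ge\Lambda L$. Choose unit vectors $x,y$ with $Bx=\|B\|y$ and $B^*y=\|B\|x$. By (4.6) and $\|V\|,\|W\|\le\sqrt L$, we have $y=Vs$ and $x=W\tilde s$ with $\|s\|,\|\tilde s\|=O(L^{-1/2})$. Define

$$\hat V=(I-yy^*)V=V(I-sy^*V),\qquad\hat W=(I-xx^*)W=W(I-\tilde sx^*W).$$

The rank-one matrices $sy^*V$ and $\tilde sx^*W$ have norm $O(1)$. For $Z=I$ and $Z=A$, the difference $\hat W^*Z\hat V-W^*ZV$ therefore has rank at most two and norm $O(1)$. Consequently, for coefficients $\mu_j,\mu_j'$ of modulus at most $1/\delta$,

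$$\Big(\sum_j\mu_jz^j\hat w_j\Big)^*Z\Big(\sum_j\mu_j'z^j\hat v_j\Big)\simeq\sum_{l,j}\bar\mu_l\mu_j'z^{j-l}\,w_l^*Zv_j.\tag{4.7}$$

Here $\simeq$ means that the modulus of the difference has mean $O(1)$ on the unit circle. To verify (4.7), insert the singular value decomposition of the rank-two difference and use the Cauchy–Schwarz inequality and Parseval's identity.

Put

$$a_j=|v_j^*y|^2,\qquad d_j=|w_j^*x|^2,\qquad u_j=d_j(1-a_j)+a_j(1-d_j).$$

Then $\|\hat v_j\|^2=1-a_j$, $\|\hat w_j\|^2=1-d_j$, and $(1-a_j)(1-d_j)\le1-u_j$. We introduce the vector polynomials

$$p=\sum_j\frac{w_j^*x}{\delta_j}z^j\hat v_j,\qquad\tilde p=\sum_j\frac{(1-a_j)\,w_j^*x}{\delta}z^j\hat w_j,$$

$$q=\sum_j\frac{v_j^*y}{\delta_j}z^j\hat w_j,\qquad\tilde q=\sum_j\frac{(1-d_j)\,v_j^*y}{\delta}z^j\hat v_j.$$

Parseval's identity and (4.7) with $Z=I$ give

$$\begin{aligned}
\langle\|p\|^2+\|q\|^2\rangle&\le\delta^{-2}\sum_ju_j,\\
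\langle\|\tilde p\|^2+\|\tilde q\|^2\rangle&\le\delta^{-2}\sum_ju_j(1-u_j),\\
\tilde p^*p+q^*\tilde q&\simeq\delta^{-1}\sum_ju_j.
\end{aligned}\tag{4.8}$$

With $Z=A$ we obtain

$$q^*Ap\simeq F(z):=\sum_{l,j}z^{j-l}\,y^*E_lAE_jx.$$

Only the terms with $|j-l|\le1$ occur, so that

$$F(z)-F(\bar z)=(z-\bar z)\,y^*Bx=(z-\bar z)\|B\|.$$

Now let $\nu(z)=\lambda/\omega(z^2)$, which lies in $[0,1]$ and satisfies $\nu(\bar z)=\nu(z)$. Wherever $\nu<1$, we have $|z-\bar z|=\omega(z^2)$. By (4.1),

$$\langle(1-\nu^2)|z-\bar z|\rangle=\langle\omega\rangle-\lambda^2\langle1/\omega\rangle=\lambda^2\Lambda,\qquad\delta^{-1}-\langle\nu\rangle=\lambda\Lambda.$$

It follows that

$$\lambda^2\Lambda\|B\|\le2\langle(1-\nu^2)|F|\rangle\le\big\langle(1-\nu^2)(\|p\|^2+\|q\|^2)\big\rangle+O(1).$$

We use $\nu^2\|p\|^2\ge2\nu\operatorname{Re}\tilde p^*p-\|\tilde p\|^2$ and the same inequality for $q$ and $\tilde q$. With (4.8), we arrive at

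$$\begin{aligned}
\lambda^2\Lambda\|B\|&\le\sum_j\Big(\frac{u_j}{\delta^2}-\frac{2\langle\nu\rangle u_j}\delta+\frac{u_j(1-u_j)}{\delta^2}\Big)+O(1)\\
&=\sum_j\Big(2\lambda\Lambda\frac{u_j}\delta-\frac{u_j^2}{\delta^2}\Big)+O(1)\le L\lambda^2\Lambda^2+O(1).
\end{aligned}$$

This is (4.5). ∎

## 5. Sharpness

The next result shows that neither the exponent $c(\delta)\kappa$ nor the factor $\kappa$ in $T$ can be reduced. Together with Theorem 4(b), it proves (1.4).

**THEOREM 5.** *For every $\delta_0\in(0,1)$ there is a constant $C$ with the following property. Let $\delta_0\le\delta<1$, $c(\delta)\kappa\ge C$, and $m\ge1$. Then there are $A$, $b$, $w_1$ in dimension $N=2m+2$ such that $\operatorname{cond}(A)\le\kappa$, the Lanczos process runs without look-ahead with $\delta_j\ge\delta$ for all $j\le N$, and*

$$\|r_m^{\rm GMRES}\|\ge\frac1{C\kappa}\exp\Big(-\frac{Cm}{\kappa\,e^{c(\delta)\kappa}}\Big).$$

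*The same lower bound then holds for QMR and BiCG.*

*Proof.* We construct two weights on the unit circle, and then an operator that is well conditioned in the weighted norm. In this proof, the constants in $O(\cdot)$ depend only on $\delta_0$. Note that $1/\lambda$ and $\Lambda$ are $O(1)$. Put

$$\sigma=\frac1{\kappa-1},\qquad\eta=\sigma\,e^{C_1-c(\delta)/\sigma},\qquad\gamma=1-\eta,$$

where the absolute constant $C_1>0$ is fixed below. By taking $C$ large, we ensure that $\eta\le\sigma$ and that $\sigma$ is as small as needed.

*The weights.* Let

$$g(z)=1-\gamma z,\qquad h=\max(1,\sigma\omega/|g|).$$

Since $|g|^2=\eta^2+\gamma|1-z|^2$ and $\eta\le\lambda^2$, we have $|g|\le\omega$. Hence

$$\sigma\le|g|h/\omega\le1.\tag{5.1}$$

Outside the arc $\Omega=\{|\arg z|<3\sigma\}$ we have $|g|\ge2\sigma$, so that $h=1$. On $\Omega$ we have $\omega=\lambda$. Splitting the following integral at $\tau=\eta$ gives

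$$\langle h-1\rangle\le\frac{\sigma\lambda}\pi\int_0^{3\sigma}\frac{d\tau}{|g(e^{i\tau})|}\le\frac{\sigma\lambda}\pi\Big(\log\frac\sigma\eta+C_0\Big),$$

with an absolute constant $C_0>0$. We take $C_1=C_0+\pi$ and obtain

$$\langle h-1\rangle\le\lambda(\Lambda-\sigma).\tag{5.2}$$

Let $\zeta=e^{6i\sigma}$, $\epsilon=4\sigma^2/\lambda^2$, and $k_0=\lfloor1/(2\sigma)\rfloor$. The arcs $\zeta^k\Omega$, $|k|\le k_0$, are disjoint. On $\Omega$, set $h_k=\max(1,\epsilon^{|k|}h)$. We have $h\le2e^{c(\delta_0)/\sigma}$, whereas $k_0\log(1/\epsilon)$ is of order $\sigma^{-1}\log(1/\sigma)$. Thus $h_{\pm k_0}=1$. For $z\in\Omega$ and $|k|\le k_0$, define

$$P(\zeta^kz)=\begin{cases}h_k(z),&k\ge0,\\1/h_k(z),&k<0,\end{cases}\qquad Q(\zeta^kz)=\begin{cases}h_k(z),&k>0,\\1/h_k(z),&k\le0,\end{cases}$$

and let $P=Q=1$ elsewhere. On the whole circle,

$$P/Q=h^2,\qquad\epsilon\le Q(\zeta z)/P(z)\le1.\tag{5.3}$$

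From $h_k-1\le\epsilon^{|k|}(h-1)$ and $\lambda\le\omega\le2$, together with (4.1) and (5.2), we get

$$\begin{aligned}
\langle P/\omega\rangle,\ \langle1/(Q\omega)\rangle&\le\frac1{\lambda\delta}-\sigma+O(\sigma^2),\\
\langle\omega/P\rangle,\ \langle Q\omega\rangle&\le\frac\lambda\delta+O(\sigma^2).
\end{aligned}\tag{5.4}$$

For small $\sigma$, this implies

$$\langle P/\omega\rangle\langle\omega/P\rangle\le\delta^{-2},\qquad\langle Q\omega\rangle\langle1/(Q\omega)\rangle\le\delta^{-2}.\tag{5.5}$$

*The matrix.* Let $\mathcal H$ be the space of pairs of functions in the Hardy space $H^2$ of the unit disk, with the equivalent Hilbert norm

$$\|(\varphi,\psi)\|^2=\langle|\varphi|^2P/\omega\rangle+\langle|\psi|^2Q\omega\rangle.$$

Define

$$A_0(\varphi,\psi)=\big(g(z)\psi(z),\ \tfrac12\varphi(z/\zeta)\big).$$

In $\|A_0(\varphi,\psi)\|^2$, the weights of $|\psi|^2$ and $|\varphi|^2$ are those in $\|(\varphi,\psi)\|^2$ multiplied by

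$$\frac{|g|^2P}{\omega^2Q}\qquad\text{and}\qquad\frac{\omega(z)\,\omega(\zeta z)\,Q(\zeta z)}{4P(z)},\tag{5.6}$$

respectively. By (5.1) and (5.3), both factors lie in $[\sigma^2,1]$.

Since $g$ has no zero in the closed disk, $A_0$ is a bijection of both $\mathcal H$ and $z^{m+1}\mathcal H$. It therefore induces an operator, again called $A_0$, on the $N$-dimensional Hilbert space $\mathcal H/z^{m+1}\mathcal H$, with

$$\|A_0\|\le1,\qquad\|A_0^{-1}\|\le\kappa-1.$$

We identify this space isometrically with $\mathbf C^N$. The classes $e_{2k+1}$ of $(z^k,0)$ and $e_{2k+2}$ of $(0,z^k)$, $0\le k\le m$, form a basis, in general not orthogonal. With $e_{N+1}=0$,

$$A_0e_{2k+1}=\tfrac12\zeta^{-k}e_{2k+2},\qquad A_0e_{2k+2}=e_{2k+1}-\gamma e_{2k+3}.\tag{5.7}$$

In this basis, $A_0$ is tridiagonal with nonzero subdiagonal entries.

The dual basis $e_j'$ represents the Taylor coefficients. For odd $j$ we have $\|e_j\|^2\le\langle P/\omega\rangle$ and, by the Cauchy–Schwarz inequality, $\|e_j'\|^2\le\langle\omega/P\rangle$. For even $j$ the corresponding bounds are $\langle Q\omega\rangle$ and $\langle1/(Q\omega)\rangle$. Thus (5.5) gives

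$$\|e_j\|\,\|e_j'\|\le1/\delta,\qquad j=1,\dots,N.\tag{5.8}$$

We choose $b=e_1/\|e_1\|$ and $w_1=e_1'/\|e_1'\|$.

*The residual.* Let $\ell(\varphi,\psi)=\sum_{0\le k\le m/2}\gamma^{-k}\varphi_k$, where the $\varphi_k$ are the Taylor coefficients of $\varphi$. By (5.7), $\ell$ vanishes on $A_0e_1,\dots,A_0e_m$, and $\ell(e_1)=1$. On the circle, $|z-\gamma|=|g(z)|$, and hence

$$\Big|\sum_{0\le k\le m/2}(z/\gamma)^k\Big|\le\frac{2\gamma^{-m/2}}{|g(z)|}.$$

Using the lower bound for the first factor in (5.6), we find

$$\|\ell\|^2\le4\gamma^{-m}\Big\langle\frac{\omega}{P|g|^2}\Big\rangle\le\frac{4\gamma^{-m}}{\sigma^2}\Big\langle\frac1{Q\omega}\Big\rangle.$$

By (5.4), the GMRES residual for $A_0$ therefore satisfies

$$\|r_m^{\rm GMRES}\|\ge\frac1{\|\ell\|\,\|e_1\|}\ge\tfrac12\sigma\lambda\delta\,\gamma^{m/2}\ge\tfrac12\sigma\lambda\delta\,e^{-\eta m}.\tag{5.9}$$

Finally, obtain $A$ by replacing the zero superdiagonal entries in (5.7) with a small nonzero number. The GMRES residual norm is the distance of $b$ from $A\operatorname{span}(e_1,\dots,e_m)$ and depends continuously on this number. We can thus keep $\operatorname{cond}(A)\le\kappa$ and lose at most a factor of two in (5.9).

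Now $A$ is irreducible tridiagonal in the basis $e_j$. Its Lanczos vectors are therefore multiples of $e_j$ and $e_j'$, and (5.8) says that $\delta_j\ge\delta$. Since $\eta=O(\kappa^{-1}e^{-c(\delta)\kappa})$, the theorem follows. ∎

*Remark.* The customary choice $w_1=b$ has the same worst-case rate. Before the final perturbation, replace $A_0$ by

$$\begin{bmatrix}1&0\\\kappa^{-2}b&A_0\end{bmatrix}$$

and take $(1,0)$ for both starting vectors. This matrix is tridiagonal in the basis $(1,0),(0,e_1),\dots,(0,e_N)$, which still satisfies (5.8). Its condition number is at most $(1+\kappa^{-2})/(\sigma-\kappa^{-2})<\kappa$. Its residuals have the form $(1-\beta,\,-\beta\kappa^{-2}b-A_0v)$ with $v\in\operatorname{span}(e_1,\dots,e_{m-1})$. Distinguishing $|\beta|\le\frac12$ from $|\beta|>\frac12$ shows that (5.9) loses at most a factor $2\kappa^2$.

For Hermitian $A$ and $w_1=b$ we have $\delta=1$, and the classical bound for MINRES has the form $Ce^{-m/(C\kappa)}$. Our results show how far this bound extends in the range $\frac12\le\delta\le1$. By Theorem 4(a), it holds for all matrices satisfying (1.1) as long as $\kappa(1-\delta)$ stays bounded. By Theorem 5 and (4.2), it fails when $\kappa(1-\delta)\to\infty$. The Hermitian rate is thus guaranteed exactly when the angles between $v_j$ and $w_j$ are restricted to $O(\kappa^{-1/2})$.

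These are worst-case statements, and an exponentially long plateau requires an exponentially large matrix. The sharp rate for fixed $\kappa$ and $\delta\to0$ is not determined here.
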